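# On the Stability of Empirical Risk Minimization as the Number of Risk Minimizers Grows

Claude

*Autonomous unpublished manuscript*

*Abstract*—Empirical Risk Minimization (ERM) on a finite hypothesis space is exponentially stable when the risk minimizer is unique. Rubinstein and Simma showed that a second minimizer slows the rate to $m^{-1/2}$. We ask what further minimizers cost. Suppose that $k$ of the $m$ training examples are resampled and that there are $n$ hypotheses. Under the 0-1 loss, the worst-case probability that ERM changes its output is of order $\min\{1,\,k\sqrt{(\log n)/m},\,\sqrt{k/m}\,\log n\}$. Under arbitrary losses it is of order $\min\{1,\,n\sqrt{k/m}\}$. Both results hold for all $n$, $m$ and $k$ with universal constants, and both worst cases occur when every hypothesis minimizes risk. As a by-product, a random planar projection of a 0/1-polytope with $n$ vertices has $O(\log n)$ vertices in expectation.

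## I. Introduction

Stability has been used to analyze learning algorithms since the work of Devroye and Wagner [6]; see also [2], [13]. For ERM on a finite class, Kutin and Niyogi [11] proved that if the risk minimizer is unique, then replacing one example changes the output with exponentially small probability. Rubinstein and Simma [17] confirmed their conjecture that the rate is $m^{-1/2}$ otherwise. This dichotomy treats two minimizers and a million alike, because its constants depend on the class and the distribution. It does not say how much of the sample can be exchanged before ERM changes its choice among $n$ equally good hypotheses.

We answer this question up to universal constants, and the answer depends on the loss. Under the 0-1 loss, an $o(1/\log^2 n)$ fraction of the sample can be redrawn and ERM still returns the very same classifier with probability tending to one (Theorem 3.5). No margin, separation or other distributional condition is needed. For general losses the corresponding fraction is $o(1/n^2)$ (Theorem 4.2). Theorems 3.6 and 4.3 give matching lower bounds.

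The closest earlier results concern noise sensitivity. Peres's theorem on weighted majority [16] settles the case $n=2$. Kane's theorem on intersections of halfspaces [9] yields the bound $O(n\sqrt{k\log n/m})$, which is the best we know of with the correct dependence on $k/m$. We reduce its factor $n\sqrt{\log n}$ to $\log n$ for classification and to $n$ in general. The bound $O(\sqrt{(\log n)/m})$ for classification with $k=1$ follows from standard leave-one-out arguments [2], [13], and the same rate appears for randomly perturbed leaders in [5]. Iterating it gives nothing once $k$ exceeds $\sqrt m$. Another line of work bounds the distance between near-optimizers, for Donsker classes [3], convex classes [10] and Gaussian processes [15]. Such bounds do not control changes between nearby hypotheses, which are the main difficulty here.

The question also bears on the feature selection problem that motivated [17]. Inputs that carry no information about the label can create exponentially many risk minimizers, and our lower bound shows that this is the least stable situation possible for classification.

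## II. Preliminaries

Examples are drawn i.i.d. from a distribution $D$ on a space $\mathcal Z$. Unless stated otherwise, the hypothesis space $\mathcal H$ has $n\ge2$ elements, and $L=\ln n$. The loss $\ell(h,z)$ is real-valued and measurable in $z$. By the *0-1 loss* we mean any loss with values in $\{0,1\}$, so multiclass classification is included. When the risks $\mathrm R_D(h)=\mathbb E\,\ell(h,Z)$ exist, $\mathcal H^\star$ denotes the set of their minimizers. The total loss on a sample $s=(z_1,\dots,z_m)$ is $M_s(h)=\sum_i\ell(h,z_i)$. An algorithm $s\mapsto f_s$ implements ERM if $f_s$ always minimizes $M_s$. We write $f_{s,z}$ for its output when $z$ is appended to $s$.

*Definition 2.1:* Fix a linear order on $\mathcal H$. Hypothesis $g$ *beats* $h$ on $s$ if $M_s(g)<M_s(h)$, or if $M_s(g)=M_s(h)$ and $g$ precedes $h$. *Ordered ERM* returns the unique unbeaten hypothesis.

Our upper bounds are for ordered ERM with any order, and our lower bounds are for every implementation of ERM. A distribution-free upper bound needs some consistency in breaking ties, since two classifiers that differ on a set of tiny probability tie on nearly every sample.

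*Definition 2.2:* Let $1\le k\le m$ and $S=(Z_1,\dots,Z_m)\sim D^m$. Obtain $S'$ by replacing $Z_1,\dots,Z_k$ with fresh independent examples. The *instability* of the algorithm is
$$\delta_{m,k}=\Pr(f_S\ne f_{S'}).$$

In the language of [11], [17], ordered ERM is weakly $(0,\delta_{m,1})$-hypothesis-stable, and hence $(0,\delta_{m,1})$-training-stable and $(0,\delta_{m,1})$-CV-stable. Conversely, if it is $(0,\delta)$-CV-stable then $\delta_{m,1}\le2\delta$, because distinct outputs must differ in loss on the removed example or on its replacement. The known phase transition therefore reads as follows.

*Theorem 2.3 ([11], [17]):* Fix $D$ and a finite set $\mathcal H$ of binary classifiers, no two of which are almost surely equal. Under the 0-1 loss, ordered ERM has $\delta_{m,1}=e^{-\Omega(m)}$ if $|\mathcal H^\star|=1$, and $\delta_{m,1}=\Theta(m^{-1/2})$ otherwise.

A bound that is uniform in $D$ can be derived from the next result.

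*Theorem 2.4 ([9]):* Let $K$ be an intersection of at most $n$ halfspaces. Flipping a random coordinate of a uniformly random point of $\{-1,1\}^b$ changes its membership in $K$ with probability $O(\sqrt{(\log n)/b})$.

Split $S$ into $b=\lfloor m/k\rfloor$ blocks of size $k$ and pair each block with an independent copy. Given the pairs and any leftover examples, each event $\{f_S=h\}$ is an intersection of $n-1$ halfspaces in the $b$ choices between a block and its copy. Summing over $h$ gives $\delta_{m,k}=O(n\sqrt{k\log n/m})$.

Our proofs use neither theorem. We will often use the following consequence of Jensen's inequality, valid for finitely many random variables $\xi_j$:
$$\mathbb E\max_j\xi_j\le\ln\sum_j\mathbb E\,e^{\xi_j}.\tag{1}$$

## III. Finite Classes under the 0-1 Loss

We first reduce the replacement of $k$ examples to the replacement of one. The right-hand side below is a version of Talagrand's notion of boundary [19], and the proof adapts an argument of Eldan, Kindler, Lifshitz and Minzer [7].

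*Lemma 3.1:* For $t\in\mathcal Z^{m-1}$ let $v(t)=\Pr_{(Z,U)\sim D^2}(f_{t,Z}\ne f_{t,U})$. For ordered ERM and $T\sim D^{m-1}$,
$$\delta_{m,k}\le2\sqrt k\;\mathbb E\sqrt{v(T)}.$$

*Proof:* Let $\phi\in\mathbb R^{\mathcal H}$ be the standard basis vector indexed by $f_S$, and let $\phi_j=\mathbb E[\phi\mid Z_{j+1},\dots,Z_m]$. By orthogonality of martingale increments,
$$\delta_{m,k}=1-\mathbb E\|\phi_k\|^2=\sum_{j=1}^k\mathbb E\|\phi_{j-1}-\phi_j\|^2 .$$
Fix $j$, condition on $W=(Z_{j+1},\dots,Z_m)$, and put $\kappa^2=\mathbb E[\|\phi_{j-1}-\phi_j\|^2\mid W]$. We bound $\kappa$ in two ways.

The vectors $\mathbb E[\phi\mid Z_i,W]-\phi_j$, for $i\le j$, are projections of $\phi$ onto mutually orthogonal subspaces of $L_2$. Since $f_S$ is symmetric in the examples, each has norm $\kappa$. Hence $j\kappa^2\le1$.

Next let $T$ be $S$ without $Z_j$. Then $\phi_{j-1}-\phi_j$ is the average of $\phi-\mathbb E[\phi\mid T]$ over $Z_1,\dots,Z_{j-1}$. As a function of $Z_j$, the vector $\phi-\mathbb E[\phi\mid T]$ has squared $L_2$ norm $1-\|\mathbb E[\phi\mid T]\|^2=v(T)$. Minkowski's inequality gives $\kappa\le\mathbb E[\sqrt{v(T)}\mid W]$.

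Multiplying the two bounds, $\mathbb E\kappa^2\le j^{-1/2}\,\mathbb E\sqrt{v(T)}$. Sum over $j\le k$. $\square$

For the rest of this section the loss is 0-1. Define the pseudometric
$$d(g,h)=\Pr(\ell(g,Z)\ne\ell(h,Z)).$$
The next lemma is the key step. It gives each hypothesis a weight function of total mass at most $\ln n$, such that any two hypotheses jointly put large weight on *every* point where they disagree. The construction uses the exponential mechanism [12]. Paying a single logarithm for all distance scales, by telescoping, is an idea familiar from metric embeddings [8].

*Lemma 3.2:* There are functions $w_h:\mathcal Z\to[0,m]$, for $h\in\mathcal H$, such that $\mathbb E\,w_h(Z)\le L$ and
$$w_h(z)+w_{h'}(z)\ge\frac m{1+m\,d(h,h')}\qquad\text{whenever }\ell(h,z)\ne\ell(h',z).$$

*Proof:* For $\lambda\ge0$ let
$$N_h(\lambda)=\sum_{g\in\mathcal H}e^{-\lambda d(g,h)},\qquad\pi_{h,\lambda}(g)=\frac{e^{-\lambda d(g,h)}}{N_h(\lambda)},$$
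and define
$$w_h(z)=\int_0^m\sum_{g\in\mathcal H}\pi_{h,\lambda}(g)\,\mathbf 1[\ell(g,z)\ne\ell(h,z)]\;\mathrm d\lambda .$$
Clearly $0\le w_h\le m$. The expectation of the integrand is $\sum_g\pi_{h,\lambda}(g)d(g,h)=-(\ln N_h)'(\lambda)$. Since $N_h(0)=n$ and $N_h(m)\ge1$, we get $\mathbb E\,w_h(Z)\le L$.

Now suppose that $\ell(h,z)\ne\ell(h',z)$, and write $\Delta=d(h,h')$. Every $g$ disagrees at $z$ with exactly one of $h$ and $h'$. So the two integrands sum to at least $\sum_g\min\{\pi_{h,\lambda}(g),\pi_{h',\lambda}(g)\}$. For a given $\lambda$, assume by symmetry that $N_h(\lambda)\ge N_{h'}(\lambda)$. The triangle inequality gives $\pi_{h',\lambda}(g)\ge e^{-\lambda\Delta}\pi_{h,\lambda}(g)$ for all $g$, so the sum of minima is at least $e^{-\lambda\Delta}$. Finally $\int_0^me^{-\lambda\Delta}\,\mathrm d\lambda\ge m/(1+m\Delta)$, because $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. $\square$

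These weights show that changes between nearby hypotheses are rare, at all scales simultaneously.

*Lemma 3.3:* Let $m\ge2$ and $S=(T,Z)\sim D^{m-1}\times D$. Ordered ERM satisfies
$$\Pr(f_S\ne f_T)\le\sqrt{L/m}\tag{2}$$
and
$$\mathbb E\left[\frac{\mathbf 1[f_S\ne f_T]}{\sqrt{1+m\,d(f_S,f_T)}}\right]\le\frac{4L}m .\tag{3}$$

*Proof:* If $f_S\ne f_T$, then $f_T$ beats $f_S$ on $T$ and is beaten by it once $Z$ is added. Therefore
$$f_S\ne f_T\quad\Longrightarrow\quad\ell(f_T,Z)=1\ \text{ and }\ \ell(f_S,Z)=0.\tag{4}$$
It follows that $\Pr(f_S\ne f_T)=\mathbb E\,\mathrm R_D(f_T)-\mathbb E\,\ell(f_S,Z)$. By symmetry and optimality,
$$(m-1)\,\mathbb E\,\ell(f_S,Z)=\mathbb E M_T(f_S)\ge\mathbb E M_T(f_T).$$
Hoeffding's lemma and (1) now give
$$(m-1)\Pr(f_S\ne f_T)\le\mathbb E\max_h\big[(m-1)\mathrm R_D(h)-M_T(h)\big]\le\sqrt{(m-1)L/2}.$$
This proves (2), since $2(m-1)\ge m$.

For (3), define
$$\psi_h(z)=(1-2\ell(h,z))\sqrt{w_h(z)/m},\qquad\bar\psi_h=\mathbb E\,\psi_h(Z).$$
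Then $|\psi_h|\le1$, $\mathbb E\,\psi_h(Z)^2\le L/m$ and $|\bar\psi_h|\le\sqrt{L/m}$. If $f_S\ne f_T$, then by (4) and Lemma 3.2,
$$\psi_{f_S}(Z)-\psi_{f_T}(Z)=\sqrt{\frac{w_{f_S}(Z)}m}+\sqrt{\frac{w_{f_T}(Z)}m}\ge\frac1{\sqrt{1+m\,d(f_S,f_T)}} .$$
If $f_S=f_T$, the difference is zero. Since $f_S$ is symmetric in the examples and $f_T$ is independent of $Z$, the left side of (3) is at most
$$\mathbb E\big[\psi_{f_S}(Z)-\psi_{f_T}(Z)\big]=\frac1m\,\mathbb E\sum_{i=1}^m\big(\psi_{f_S}(Z_i)-\bar\psi_{f_S}\big)+\mathbb E\big[\bar\psi_{f_S}-\bar\psi_{f_T}\big].\tag{5}$$
As $e^x\le1+x+x^2$ for $|x|\le1$, each fixed $h$ satisfies $\mathbb E\,e^{\psi_h(Z)-\bar\psi_h}\le e^{L/m}$. Hence $\mathbb E\exp\sum_i(\psi_h(Z_i)-\bar\psi_h)\le n$, and by (1) the first term of (5) is at most $2L/m$. The second term is at most $2\sqrt{L/m}\,\Pr(f_S\ne f_T)$, which is at most $2L/m$ by (2). $\square$

We next convert (3) into a bound on the quantity in Lemma 3.1. The idea is that if one example can move ERM to a distant hypothesis, then many examples can move it.

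*Lemma 3.4:* Let $m\ge2$, $T\sim D^{m-1}$ and $q(T)=\Pr_{U\sim D}(f_{T,U}\ne f_T)$. For ordered ERM,
$$\mathbb E\sqrt{m\,q(T)}\le12L.$$

*Proof:* Let $a(g,g')=\Pr(\ell(g,Z)=1,\ \ell(g',Z)=0)$, so that $d(g,g')=a(g,g')+a(g',g)$. We have
$$\mathbb E\,2^{\ell(g,Z)-\ell(g',Z)}=1+a(g,g')-\tfrac12a(g',g)\le e^{a(g,g')-a(g',g)/2}.$$
Define
$$Q(T)=\max_{g,g'\in\mathcal H}\Big\{\big(M_T(g)-M_T(g')\big)\ln2+(m-1)\big(\tfrac12a(g',g)-a(g,g')\big)\Big\}.$$
Taking $g=g'$ shows that $Q\ge0$, and (1) gives $\mathbb EQ\le\ln n^2=2L$.

Suppose that $f_T=h$ and that $f_{T,z}=h'\ne h$ for some $z$. By (4), $\ell(h,z)=1$ and $\ell(h',z)=0$. Any example with these two losses makes $h'$ beat $h$ when it is appended to $T$. Hence $a(h,h')\le q(T)$. Also $M_T(h)-M_T(h')\ge-1$, so the definition of $Q$ gives
$$(m-1)\big(a(h',h)-2a(h,h')\big)\le2Q(T)+2\ln2 .$$
Using $a(h',h)\le1$, we obtain
$$1+m\,d(h,h')\le3m\,q(T)+2Q(T)+4 .$$

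Put $x=m\,q(T)$ and $y=2Q(T)+4$. Conditioning on $T$ in (3) shows that $\mathbb E[x/\sqrt{3x+y}]\le4L$. By considering the cases $x\ge y$ and $x<y$, we see that $\sqrt x\le2x/\sqrt{3x+y}+\sqrt y$. Therefore
$$\mathbb E\sqrt x\le8L+\sqrt{4L+4}\le12L,$$
where the last step uses $L\ge\ln2$. $\square$

*Theorem 3.5:* For every distribution $D$ and all $1\le k\le m$, ordered ERM on $n$ hypotheses under the 0-1 loss satisfies
$$\delta_{m,k}\le\min\left\{2k\sqrt{\frac{\ln n}m},\ \ 34\sqrt{\frac km}\,\ln n\right\}.$$

*Proof:* If $m=1$, both bounds exceed one, so let $m\ge2$. A union bound gives $v(T)\le2q(T)$. Thus $\delta_{m,1}=\mathbb E\,v(T)\le2\sqrt{L/m}$ by (2). Replacing the examples one at a time gives $\delta_{m,k}\le k\,\delta_{m,1}$, which is the first bound. By Lemmas 3.1 and 3.4,
$$\delta_{m,k}\le2\sqrt{2k}\;\mathbb E\sqrt{q(T)}\le24\sqrt2\,L\sqrt{k/m},$$
and $24\sqrt2<34$. $\square$

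The two bounds cross when $k$ is of order $\log n$. Both are attained by one learning problem, in which the input is irrelevant to the label.

*Theorem 3.6:* There is a universal constant $c>0$ with the following property. For all $n\ge2$ and $m\ge1$, there are a distribution and a class of at most $n$ binary classifiers, all of them risk minimizers, on which every implementation of ERM satisfies
$$\delta_{m,k}\ge c\,\min\left\{1,\ k\sqrt{\frac{\ln n}m},\ \sqrt{\frac km}\,\ln n\right\}\qquad\text{for all }1\le k\le m .$$

*Proof:* Let $r=\min\{\lfloor\log_2n\rfloor,m\}$. The input is uniform on $\{1,\dots,2r\}$ and the label is an independent fair sign. Let $\mathcal H$ consist of the $2^r$ classifiers that equal $1$ on $\{r+1,\dots,2r\}$. Each has risk $1/2$.

For $j\le r$, let $a_j$ be the number of retained examples with input $j$, and let $A_j$ be the sum of their labels. Define $b_j$ and $B_j$ in the same way for the fresh examples. If $-f_S(j)B_j>|A_j|$, then every empirical risk minimizer on $S'$ differs from $f_S$ at $j$. Given $S$ and the fresh inputs, the $B_j$ are independent and symmetric. Given all the inputs, the $A_j$ are independent. Consequently
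$$1-\delta_{m,k}\le\mathbb E\prod_{j\le r}(1-p_j),\qquad p_j=\Pr\big(B_j>|A_j|\ \big|\ a_j,b_j\big).\tag{6}$$

Suppose that $a_j$ is even and $b_j\ge1$. Condition on these counts and put $t=\sqrt{b_j/2}$. Since $\mathbb EB_j^4\le3b_j^2$, the Paley–Zygmund inequality gives $\Pr(B_j\ge t)\ge1/24$. The law of $A_j$ is symmetric and unimodal on the even integers, so no half-open interval of length $t$ has more mass than $(-t,t)$. By Chebyshev's inequality, $|A_j|<2\sqrt{a_j+b_j}$ with probability at least $3/4$. This range is covered by at most $7\sqrt{(a_j+b_j)/b_j}$ such intervals. Hence
$$p_j\ge\Pr(B_j\ge t)\Pr(|A_j|<t)\ge\frac1{224}\sqrt{\frac{b_j}{a_j+b_j}} .$$

Let $\bar m=m/r\ge1$. In all cases we then have $p_j\ge\xi_j/224$, where
$$\xi_j=\mathbf 1[a_j\text{ is even and }a_j\le2\bar m]\,\sqrt{\frac{b_j}{b_j+2\bar m}} .$$
The $b_j$ are nonnegative integers with sum at most $k$, so
$$\sum_j\xi_j\le\Xi:=\frac{\min\{k,\sqrt{rk}\}}{\sqrt{\bar m}}=\min\left\{k\sqrt{\frac rm},\ r\sqrt{\frac km}\right\}.$$

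We show that the mean of $\sum_j\xi_j$ is of the same order. The count $a_j$ is independent of $b_j$. It is even with probability $\frac12(1+(1-1/r)^{m-k})\ge\frac12$, and its mean is at most $\bar m/2$. By Markov's inequality, the indicator in $\xi_j$ has expectation at least $1/4$.

Put $\mu=\mathbb Eb_j=k/(2r)\le\bar m/2$ and $F(x)=(x(x+2\bar m))^{-1/2}$, which is convex and decreasing on $x>0$. With $b'\sim\mathrm{Bin}(k-1,1/(2r))$, size-biasing and Jensen's inequality give
$$\mathbb E\sqrt{\frac{b_j}{b_j+2\bar m}}=\mu\,\mathbb EF(1+b')\ge\mu F(1+\mu)\ge\frac{\mu}{2\sqrt{(1+\mu)\bar m}} .$$
Since $1+\mu\le\frac32\max\{1,k/r\}$, it follows that $\mathbb E\sum_j\xi_j\ge\Xi/20$.

By (6) and the concavity of $1-e^{-x/224}$ on $[0,\Xi]$,
$$\delta_{m,k}\ge\mathbb E\big[1-e^{-\sum_j\xi_j/224}\big]\ge\frac{1-e^{-\Xi/224}}{20}.$$
If $r=m$ then $\Xi\ge1$. Otherwise $r\ge\frac12\ln n$. The theorem follows in both cases. $\square$

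Only hypotheses that ERM is likely to select need to be counted. This gives one inequality covering both phases of Theorem 2.3, and an extension to infinite classes.

*Corollary 3.7:* Consider ordered ERM under the 0-1 loss.

1. If $\mathcal H$ is finite and every hypothesis outside $\mathcal H^\star$ has excess risk at least $\epsilon>0$, then
$$\delta_{m,k}\le34\sqrt{k/m}\,\ln|\mathcal H^\star|+2|\mathcal H|\,e^{-\epsilon^2m/2}.$$
2. If $\mathcal H$ is countable and ordered by an enumeration, and $\mathrm{Ent}(f_S)$ is the Shannon entropy of the output in nats, then
$$\delta_{m,k}\le17\,(k/m)^{1/4}\,\mathrm{Ent}(f_S)^{1/2}.$$

*Proof:* Let $\mathcal G\subseteq\mathcal H$ be finite and nonempty. Whenever $f_s\in\mathcal G$, ordered ERM on $\mathcal G$ also returns $f_s$. So by Theorem 3.5, or trivially if $|\mathcal G|=1$,
$$\delta_{m,k}\le34\sqrt{k/m}\,\ln|\mathcal G|+2\Pr(f_S\notin\mathcal G).$$
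For the first claim, take $\mathcal G=\mathcal H^\star$. Fix $h^\star\in\mathcal H^\star$ and apply Hoeffding's inequality to $M_S(h)-M_S(h^\star)$ for each $h\notin\mathcal H^\star$.

For the second, take $\mathcal G=\{h:\Pr(f_S=h)\ge e^{-t}\}$ with $t>0$. Then $|\mathcal G|\le e^t$, and Markov's inequality gives $\Pr(f_S\notin\mathcal G)\le\mathrm{Ent}(f_S)/t$. Thus $\delta_{m,k}\le34t\sqrt{k/m}+2\,\mathrm{Ent}(f_S)/t$, which also holds trivially if $\mathcal G$ is empty. Optimize over $t$. $\square$

Theorem 3.5 also has a geometric consequence. Black and Criado [1, Corollary 1.4] proved that a uniformly random planar projection of a 0/1-polytope in $\mathbb R^r$ has $O(r)$ vertices in expectation. Such a polytope has at most $2^r$ vertices, so the following strengthens their bound.

*Corollary 3.8:* Let $P\subset\mathbb R^r$, $r\ge2$, be a polytope with $n\ge2$ vertices, all in $\{0,1\}^r$. Its projection onto a uniformly random plane has at most $152\ln n$ vertices in expectation.

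*Proof:* Identify each vertex $u$ with the classifier $j\mapsto2u_j-1$ on $\{1,\dots,r\}$. Take uniform inputs and independent fair labels. ERM then maximizes $\langle u,W\rangle$, where $W_j$ is the sum of the labels at input $j$. Let $W'$ be the corresponding vector for $S'$.

Fix $\theta\in(0,\pi/2)$, let $k=\lceil(1-\cos\theta)m\rceil$, and let $m\to\infty$. By the central limit theorem, $\sqrt{r/m}\,(W,W')$ converges in law to $(G,\,G\cos\theta+G'\sin\theta)$, where $G$ and $G'$ are independent standard Gaussian vectors. Each limit vector almost surely has a unique maximizing vertex. So $\delta_{m,k}$ converges to the probability that these two vertices differ.

Consider the image of $P$ under $u\mapsto(\langle u,G\rangle,\langle u,G'\rangle)$, and let $\alpha_1,\dots,\alpha_V$ be its exterior angles. The number $V$ is distributed as the number of vertices of a uniformly random projection. The law of this polygon is rotation invariant, so
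$$\lim_{m\to\infty}\delta_{m,k}=\frac1{2\pi}\,\mathbb E\sum_{i=1}^V\min\{\alpha_i,\theta\}.$$
By Theorem 3.5 the limit is at most $34\sqrt{1-\cos\theta}\,\ln n\le17\sqrt2\,\theta\ln n$. Divide by $\theta$ and let $\theta\downarrow0$. Monotone convergence gives $\mathbb EV\le34\sqrt2\,\pi\ln n\le152\ln n$. $\square$

## IV. Finite Classes under Arbitrary Losses

We now allow any real-valued loss, with no boundedness or moment assumption. The first lemma is a one-variable form of the argument behind Theorem 2.4, which is due to Kane [9]. For a measurable $X:\mathcal Z\to\mathbb R$, let
$$\sigma_X(z)=\mathbb E_{U\sim D}\,\mathrm{sgn}\big(X(z)-X(U)\big),$$
with $\mathrm{sgn}\,0=0$. Call $A\subseteq\mathcal Z$ an *upper set* for $X$ if $X(z)>X(u)$ whenever $z\in A$ and $u\notin A$.

*Lemma 4.1:* Let $A_j$ be an upper set for $X_j$, for $j=1,\dots,r$. Let $\tau(z)$ be the least $j$ with $z\in A_j$, or $\infty$ if there is none, and put $p=\Pr(\tau(Z)=\infty)$. Then
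$$p(1-p)\le\mathbb E\big[\sigma_{X_{\tau(Z)}}(Z)\,\mathbf 1[\tau(Z)<\infty]\big].$$

*Proof:* Let $F(z,u)=\mathrm{sgn}(X_{\tau(z)}(z)-X_{\tau(z)}(u))$ if $\tau(z)<\infty$, and let $F(z,u)=0$ otherwise. The right side above equals $\mathbb EF(Z,U)$. If $\tau(z)=\tau(u)$, then $F(z,u)+F(u,z)=0$. If $\tau(z)<\tau(u)$, then $F(z,u)=1$. In that case $F(z,u)+F(u,z)$ is nonnegative, and it equals one when $\tau(u)=\infty$. Taking expectations gives $2\,\mathbb EF(Z,U)\ge2p(1-p)$. $\square$

The logarithm in Theorem 2.4 is the cost of identifying the first violated constraint. We remove it by listing the constraints in random order, in the spirit of Clarkson and Shor [4]. A typical hypothesis is beaten by a constant fraction of its competitors, so the first of them in a random list reveals little about the sample. We measure this by relative entropy, as in [18].

*Theorem 4.2:* For every loss, every distribution $D$ and all $1\le k\le m$, ordered ERM on $n$ hypotheses satisfies
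$$\delta_{m,k}\le(n-1)\sqrt{\frac2{3\lfloor m/k\rfloor}}\le(n-1)\sqrt{\frac{4k}{3m}} .$$
The same holds if an arbitrary fixed penalty, depending on $h$, is added to each $M_s(h)$.

*Proof:* It suffices to treat $k=1$ with penalties. For general $k$, regard each of $\lfloor m/k\rfloor$ consecutive blocks of $k$ examples as a single example, and absorb the leftover examples into the penalties by conditioning on them.

Write $S=(T,Z_m)$ and $p_h=\Pr(f_S=h\mid T)$, so that $\delta_{m,1}=\mathbb E\sum_hp_h(1-p_h)$. For $g\ne h$ put
$$X_{gh}=\ell(h,\cdot)-\ell(g,\cdot),\qquad\sigma_{gh}=\sigma_{X_{gh}},\qquad Y_{gh}=\sum_{i=1}^m\sigma_{gh}(Z_i).$$
Given $T$, the set of $z$ for which $g$ beats $h$ on $(T,z)$ is an upper set for $X_{gh}$.

Fix any listing of $\mathcal H$, unrelated to the tie-breaking order. For $h\ne f_S$, let $\tau_h$ be the first listed hypothesis that beats $h$ on $S$. Apply Lemma 4.1 to each $h$, conditionally on $T$. Since $f_S$ and the $\tau_h$ are symmetric in the examples,
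$$\delta_{m,1}\le\mathbb E\sum_{h\ne f_S}\sigma_{\tau_hh}(Z_m)=\frac1m\,\mathbb E\sum_{h\ne f_S}Y_{\tau_hh}.$$

Let $r_h$ be the number of hypotheses that beat $h$ on $S$. As $h$ ranges over $\mathcal H\setminus\{f_S\}$, it takes each of the values $1,\dots,n-1$ exactly once. Under a uniformly random listing, $\tau_h$ is uniform over these $r_h$ hypotheses. Averaging over listings gives
$$m\,\delta_{m,1}\le(n-1)\,\mathbb E\sum_{g\ne h}\nu(g,h)Y_{gh},\tag{7}$$
where $\nu(g,h)=1/((n-1)r_h)$ if $g$ beats $h$ on $S$, and $\nu(g,h)=0$ otherwise.

For every $S$, $\nu$ is a probability distribution on the $n(n-1)$ ordered pairs. Its relative entropy with respect to the uniform distribution is
$$\frac1{n-1}\sum_{r=1}^{n-1}\ln\frac nr=\frac1{n-1}\sum_{r=1}^{n-1}r\ln\Big(1+\frac1r\Big)\le1 .$$
By the Gibbs variational inequality, for every $t>0$,
$$t\sum_{g\ne h}\nu(g,h)Y_{gh}\le1+\ln\Big(\frac1{n(n-1)}\sum_{g\ne h}e^{tY_{gh}}\Big).\tag{8}$$

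The randomized probability integral transform of $X_{gh}(Z)$ is a uniform variable $V$ on $[0,1]$ with $\mathbb E[2V-1\mid Z]=\sigma_{gh}(Z)$. So $\mathbb E\,e^{t\sigma_{gh}(Z)}\le(\sinh t)/t\le e^{t^2/6}$, and hence $\mathbb E\,e^{tY_{gh}}\le e^{mt^2/6}$. By (8) and Jensen's inequality, the expectation in (7) is at most $1/t+mt/6$. At $t=\sqrt{6/m}$ this equals $\sqrt{2m/3}$. $\square$

Linear growth in $n$ already occurs for a bounded squared loss in the plane.

*Theorem 4.3:* Let $D$ be uniform on the unit circle, let $\mathcal H$ consist of $n\ge2$ equally spaced points on that circle, and let $\ell(h,z)=\|h-z\|^2/4$. Then $\mathcal H^\star=\mathcal H$, and for a universal constant $c>0$ every implementation of ERM satisfies
$$\delta_{m,k}\ge c\,\min\{1,\ n\sqrt{k/m}\}\qquad\text{for all }1\le k\le m .$$

*Proof:* Every risk equals $1/2$. Let $W$ and $W'$ be the sums of the examples in $S$ and $S'$, and let $\alpha\in[0,\pi]$ be the angle between them. Almost surely, $f_S$ and $f_{S'}$ are the unique hypotheses closest in angle to $W$ and $W'$ respectively. By rotation invariance,
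$$\delta_{m,k}=\mathbb E\min\{1,\ n\alpha/(2\pi)\}.\tag{9}$$

Expand $X=\det(W,W')$ bilinearly. The terms involving two retained examples cancel. What remains is a sum of $K=2k(m-k)+k^2\ge km$ determinants, indexed by distinct unordered pairs of examples. Each is bounded by one and has second moment $1/2$.

Multiplying the examples by independent random signs preserves their law, and makes $X$ a multilinear quadratic form in the signs. Hence $\mathbb EX^2=K/2$. Bonami's lemma [14, Ch. 9] states that $\mathbb E\,g^4\le81(\mathbb E\,g^2)^2$ for every polynomial $g$ of degree at most two in independent signs. Applied conditionally on the examples, it gives $\mathbb EX^4\le81K^2$. By the Paley–Zygmund inequality, $|X|\ge\sqrt K/2$ with probability at least $1/1296$.

Also $\mathbb E\,\|W\|\|W'\|\le m$, so $\|W\|\|W'\|>2592m$ with probability at most $1/2592$. Thus with probability at least $1/2592$,
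$$\alpha\ge\sin\alpha=\frac{|X|}{\|W\|\|W'\|}\ge\frac1{5184}\sqrt{\frac km}.$$
Substituting this into (9) completes the proof. $\square$
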